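# A SHORT PROOF OF THE STEADY-STATE BOUND FOR COMPRESSED DISTRIBUTED REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider agents that learn a linear regression model over a directed graph by running the ACTC (Adapt-Compress-Then-Combine) diffusion strategy. Carpentiero, Matta, and Sayed bounded the steady-state mean-square-error of each agent by the uncompressed error plus a *compression loss*. We give a short, self-contained proof of their theorem. Two one-step inequalities add up to a single *scalar* contraction, which yields stability and the steady-state constants together. The argument also strengthens the result: the bias term disappears from the bound, and the constant left unspecified in the original statement takes a closed form that involves the network only through its Perron vector. An example shows that this constant is asymptotically sharp.

***Index Terms*—** Diffusion strategy, differential compression, steady-state performance, Dirichlet form, Lyapunov function.

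## 1. INTRODUCTION AND RELATED WORK

In decentralized learning, agents alternate local stochastic-gradient updates with exchanges among neighbors. The ACTC strategy lowers the cost of these exchanges by transmitting randomly compressed differences. The difficulty in its analysis is a feedback loop: compression errors make the agents disagree, and disagreement enlarges the differences to be compressed.

The steady-state effect of this loop on linear regression is quantified by Carpentiero, Matta, and Sayed in [1, Theorem 1], where the proof is omitted. Their journal paper [2] proves a version for agents sharing a common model, in two stages. Mean-square stability is imported from [3], which covers general risks and relies on the network coordinate transformation of [4, 5], built on the Jordan decomposition of the combination matrix. A separate steady-state analysis, including a perturbation result for the gradient noise covariance, then produces the constants.

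Several ingredients of our argument are known. Splitting the iterates into a centroid and a deviation is classical [4, 5]. For average consensus, Frasca and Hendrickx [6] offset the growth of the centroid error against the decrease in disagreement. We use this idea and a Perron-weighted form of their Laplacian inequality. The restriction $\zeta(1+\omega)\le 1$, linking the gain $\zeta$ of a differential encoder to its distortion $\omega$, is familiar from the DIANA method [7]. A similar condition is used in [8] to bound the tracking error of a related algorithm on undirected graphs, without isolating a compression loss. The first-order displacement caused by heterogeneous data is expressed through the inverse Laplacian in, e.g., [9], for uncompressed algorithms.

This work proves the theorem of [1], with agent-dependent models, in one stage and without using any result from [2, 3]. Specifically: i) we eliminate the biases by a deterministic shift of the states; ii) we observe that one Dirichlet form both dominates the disagreement entering the encoders and measures how fast that disagreement decays, so no decomposition of the combination matrix is needed; and iii) we track the $\ell_1$ distance between the second moments of the centroid and their uncompressed steady-state values. The last choice is what allows a stability argument to deliver the performance constants as well.

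**Notation.** Random quantities are in boldface, $\|\cdot\|$ is the Euclidean norm, and $\mathrm{Tr}$ is the trace. For a deterministic or random quantity, $\boldsymbol y=O(t)$ means $(\mathbb E\|\boldsymbol y\|^2)^{1/2}\le Ct$. The constant $C$ may depend on the data statistics and on the parameters $A,\nu,\{\omega_k\},\zeta_0$ introduced below. It never depends on $\mu$, $\zeta$, time, or the initial state.

## 2. BACKGROUND

The setting is that of [1]. At time $i$, agent $k\in\{1,\dots,N\}$ observes a regressor $\boldsymbol u_{k,i}\in\mathbb R^M$ and the response

$$\boldsymbol d_{k,i}=\boldsymbol u_{k,i}^\top w_k^o+\boldsymbol v_{k,i},\tag{1}$$

where the noise $\boldsymbol v_{k,i}$ has zero mean and finite variance and is independent of the regressors. The data have time-invariant statistics, are independent across agents, and are independent of the past. The regressors have finite fourth moments,¹ and $R_{u,k}=\mathbb E[\boldsymbol u_{k,i}\boldsymbol u_{k,i}^\top]$. The local risks and their stochastic gradients are

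$$J_k(w)=\mathbb E(\boldsymbol d_{k,i}-\boldsymbol u_{k,i}^\top w)^2,\qquad \boldsymbol g_{k,i}(w)=2\boldsymbol u_{k,i}(\boldsymbol u_{k,i}^\top w-\boldsymbol d_{k,i}).\tag{2}$$

The network seeks the minimizer $w^\star$ of $J=\sum_k\pi_kJ_k$, with the positive weights $\pi_k$ of Sec. 2.1.

**Assumption 1 (Global Strong Convexity).** *Some $R_{u,k}$ is positive definite, and $\nu>0$ is a constant such that*

$$H\triangleq\nabla^2J=2\sum_k\pi_kR_{u,k}\ \ge\ \nu I_M.\tag{3}$$

The *biases* $b_k=\nabla J_k(w^\star)$ satisfy $\sum_k\pi_kb_k=0$. The *gradient noise* at the minimizer, $\boldsymbol g_{k,i}(w^\star)-b_k$, has zero mean, and its covariance matrix is denoted by $R_{s,k}$.

¹ *This condition is implicit in [1]. We use it only to ensure that $R_{s,k}$ is finite and that $\mathbb E\|\boldsymbol r_k\|^2\le C\,\mathbb E\|\widetilde{\boldsymbol w}_k\|^2$ in Sec. 3.2. If one assumes instead a finite $R_{s,k}$ and square-integrable states, the inequality still holds. Indeed, (5) and (11) then make $\boldsymbol r_k$ square-integrable, so $\widetilde{\boldsymbol w}_k$ lies almost surely in the subspace where the quadratic form $w\mapsto\mathbb E\|\boldsymbol u_{k,i}\boldsymbol u_{k,i}^\top w\|^2$ is finite.*

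### 2.1. Network Graph and Combination Matrix

Agent $k$ gives weight $a_{\ell k}$ to agent $\ell$, and $A=[a_{\ell k}]$.

**Assumption 2 (Strongly-Connected Network).** *Every agent can be reached from every other along edges of positive weight, and $a_{kk}>0$ for some $k$.*

**Assumption 3 (Left-Stochastic Combination Matrix).** *The weights are nonnegative and $\sum_\ell a_{\ell k}=1$ for all $k$.*

The *Perron vector* $\pi$ is the unique vector with positive entries such that $A\pi=\pi$ and $\sum_k\pi_k=1$.

### 2.2. The ACTC Diffusion Strategy

Let $\mu>0$ be the step-size and $\zeta\in(0,1)$ the stability parameter. Starting from square-integrable states $\boldsymbol q_{k,0}$, with $\boldsymbol w_{k,0}$ given by (4c), the agents iterate

$$\boldsymbol\psi_{k,i}=\boldsymbol w_{k,i-1}-\mu\,\boldsymbol g_{k,i}(\boldsymbol w_{k,i-1}),\tag{4a}$$

$$\boldsymbol q_{k,i}=\boldsymbol q_{k,i-1}+\zeta\,\boldsymbol Q_k(\boldsymbol\psi_{k,i}-\boldsymbol q_{k,i-1}),\tag{4b}$$

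$$\boldsymbol w_{k,i}=\sum_\ell a_{\ell k}\,\boldsymbol q_{\ell,i}.\tag{4c}$$

### 2.3. Compression Operators

**Assumption 4 (Compression Operators).** *For every input $x$,*

$$\mathbb E\,\boldsymbol Q_k(x)=x,\qquad \mathbb E\|\boldsymbol Q_k(x)-x\|^2\le\omega_k\|x\|^2.\tag{5}$$

*In (4b), conditionally on all $\boldsymbol\psi_{\ell,j}$ with $j\le i$ and all $\boldsymbol q_{\ell,j}$ with $j<i$, the operators satisfy (5) and act independently across agents.*

## 3. STEADY-STATE PERFORMANCE

Let $R_s=\sum_k\pi_k^2R_{s,k}$, and define

$$\Delta_s=\frac14\mathrm{Tr}\Big[\Big(\sum_k\pi_kR_{u,k}\Big)^{-1}R_s\Big],\qquad \Delta_\omega=\frac1{2\nu}\sum_k\pi_k^2\,\omega_k\mathrm{Tr}(R_{s,k}),\tag{6}$$

$$\omega_{\max}=\max_k\omega_k,\qquad \beta=\max_k\pi_k\omega_k,\qquad T=\sum_k\pi_k(1+\omega_k)\mathrm{Tr}(R_{s,k}).\tag{7}$$

**Theorem 1 (Steady-State Performance).** *Let Assumptions 1–4 hold. Fix $\zeta_0>0$ such that $\theta\triangleq1-\zeta_0(1+\omega_{\max})>0$, and set*

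$$c=\frac{\beta\,T}{2\theta}.$$

*There exists $\mu_0>0$ such that, for all $\mu\le\mu_0$ and $\zeta\le\zeta_0$, the ACTC strategy is mean-square stable and every agent $k$ satisfies*

$$\limsup_{i\to\infty}\mathbb E\|\boldsymbol w_{k,i}-w^\star\|^2\le\mu\zeta\Big\{\underbrace{\Delta_s}_{\text{uncompressed error}}+\underbrace{\Delta_\omega+\frac{\zeta c}{\nu}}_{\text{compression loss}}\Big\}+O(\mu^{3/2}).\tag{8}$$

Theorem 1 compares with the statement in [1] as follows.

— *Bias.* The bound in [1] is (8) with the additional nonnegative term $\nu^{-1}\sum_k\pi_k^2\omega_k\|b_k\|^2$ inside the braces, and with an unspecified $c$ independent of $\mu$. It therefore follows from (8).

— *Constants.* Our $c$ and the constant in the remainder are independent of both $\mu$ and $\zeta$. Moreover, $c$ involves no spectral gap. The mixing speed of the network affects only $\mu_0$ and the remainder.

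— *Range of $\zeta$.* Both statements concern sufficiently small $\zeta$. Our threshold is the same for all networks, and we do not claim that it always exceeds the one in [3]. This entails no loss: at any larger fixed $\zeta$ where the error is $O(\mu)$, as in the regime of [3], the inequality holds trivially for a large enough $c$. The substance of the bound is that one $c$ serves for all small $\zeta$.

### 3.1. The Dirichlet Form

For collections $x=(x_1,\dots,x_N)$ and $y=(y_1,\dots,y_N)$ of vectors in $\mathbb R^M$, let $\langle x,y\rangle_\pi=\sum_k\pi_kx_k^\top y_k$, with norm $\|\cdot\|_\pi$. Define

$$\bar x=\sum_k\pi_kx_k,\qquad \check x_k=x_k-\bar x,\qquad (Lx)_k=\sum_\ell a_{\ell k}(x_k-x_\ell),$$

$$\mathcal D(x)=\sum_{k,\ell}\pi_ka_{\ell k}\|x_k-x_\ell\|^2.$$

Note that $\|x\|_\pi^2=\|\bar x\|^2+\|\check x\|_\pi^2$, and that $A\pi=\pi$ gives $\overline{Lx}=0$.

**Lemma 1.** *There exists $\gamma\in(0,1]$ such that, for all $x$,*

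$$\|Lx\|_\pi^2\le\mathcal D(x)=2\langle\check x,Lx\rangle_\pi,\tag{9}$$

$$\gamma\|\check x\|_\pi^2\le\mathcal D(x)\le4\|\check x\|_\pi^2.\tag{10}$$

*Moreover, there exists $h$ with $\bar h=0$ and $Lh=b\triangleq(b_1,\dots,b_N)$.*

*Proof.* The inequality in (9) is Jensen's. Both marginals of the weights $\pi_ka_{\ell k}$ equal $\pi$, so expanding the squares gives $\mathcal D(x)=2\langle x,Lx\rangle_\pi$. We may replace $x$ by $\check x$ in the first argument because $\overline{Lx}=0$.

The upper bound in (10) follows from (9) and the Cauchy–Schwarz inequality. By connectivity, $\mathcal D(x)=\mathcal D(\check x)$ vanishes only when all $x_k$ coincide. Hence $\mathcal D$ is positive definite on the subspace $\{\bar x=0\}$, which gives $\gamma$. By (9), $L$ then maps this subspace injectively into itself, and therefore onto itself. Since $\bar b=0$, the required $h$ exists. ∎

### 3.2. Proof of Theorem 1

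Let $z_1,\dots,z_M$ be orthonormal eigenvectors of $H$, with eigenvalues $\lambda_m\ge\nu$. Throughout, $\mu\le1$ and $2\mu\max_m\lambda_m\le1$.

**Step 1: Removing the bias.** Fix $i\ge1$ and write

$$\boldsymbol x_k=\boldsymbol q_{k,i-1}-w^\star+\mu h_k,\qquad \widetilde{\boldsymbol w}_k=\boldsymbol w_{k,i-1}-w^\star.$$

A superscript $+$ will denote the same quantity one iteration later. Introduce the encoder input and error, and two components of the stochastic gradient:

$$\boldsymbol\delta_k=\boldsymbol\psi_{k,i}-\boldsymbol q_{k,i-1},\qquad \boldsymbol e_k=\boldsymbol Q_k(\boldsymbol\delta_k)-\boldsymbol\delta_k,$$

$$\boldsymbol s_k=\boldsymbol g_{k,i}(w^\star)-b_k,\qquad \boldsymbol r_k=2\boldsymbol u_{k,i}\boldsymbol u_{k,i}^\top\widetilde{\boldsymbol w}_k.$$

We have $\boldsymbol g_{k,i}(\boldsymbol w_{k,i-1})=b_k+\boldsymbol s_k+\boldsymbol r_k$ and $\boldsymbol w_{k,i-1}-\boldsymbol q_{k,i-1}=-(L\boldsymbol x)_k+\mu b_k$. The bias thus cancels in $\boldsymbol\delta$, and (4) becomes

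$$\boldsymbol x^+=\boldsymbol x+\zeta(\boldsymbol\delta+\boldsymbol e),\qquad \boldsymbol\delta=-L\boldsymbol x-\mu\boldsymbol s-\mu\boldsymbol r,\tag{11}$$

$$\widetilde{\boldsymbol w}_k=\bar{\boldsymbol x}+\sum_\ell a_{\ell k}(\check{\boldsymbol x}_\ell-\mu h_\ell).\tag{12}$$

By induction on $i$, all these vectors are square-integrable. The $\boldsymbol s_k$ have zero mean and are independent of $\boldsymbol x$ and of one another. By Assumption 4, the $\boldsymbol e_k$ have zero mean, are uncorrelated with $\boldsymbol x$, with $\boldsymbol\delta$, and with one another, and satisfy $\mathbb E\|\boldsymbol e_k\|^2\le\omega_k\mathbb E\|\boldsymbol\delta_k\|^2$.

**Step 2: One scale for all remainders.** Set $\tau_m=z_m^\top R_sz_m/(2\lambda_m)$, so that $\sum_m\tau_m=\frac12\mathrm{Tr}(H^{-1}R_s)=\Delta_s$. We track the deterministic quantities

$$\phi_m=\mathbb E(z_m^\top\bar{\boldsymbol x})^2-\mu\zeta\tau_m,\qquad \Phi=\sum_m|\phi_m|,\qquad Y=\mathbb E\|\check{\boldsymbol x}\|_\pi^2,\qquad D=\mathbb E\,\mathcal D(\boldsymbol x).$$

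By construction,

$$\mathbb E\|\bar{\boldsymbol x}\|^2=\mu\zeta\Delta_s+\sum_m\phi_m\le\mu\zeta\Delta_s+\Phi.\tag{13}$$

Let $\rho^2=D+\mu\Phi+\mu^2$. From Lemma 1, (12), (13), and $\mathbb E\|\boldsymbol r_k\|^2\le4\,\mathbb E\|\boldsymbol u_{k,i}\|^4\,\mathbb E\|\widetilde{\boldsymbol w}_k\|^2$, we obtain

$$\check{\boldsymbol x},\ \ L\boldsymbol x,\ \ \mu\boldsymbol s,\ \ \widetilde{\boldsymbol w}_k-\bar{\boldsymbol x}\ =\ O(\rho),\qquad\quad \bar{\boldsymbol x},\ \ \widetilde{\boldsymbol w}_k,\ \ \boldsymbol r\ =\ O(\rho/\sqrt\mu).\tag{14}$$

These estimates hold at every iteration and presuppose no stability. In particular, $\mu\boldsymbol r=O(\sqrt\mu\rho)$. By Cauchy–Schwarz, its expected product with itself or with any $O(\rho)$ vector is $O(\sqrt\mu\rho^2)$. Consequently, (11) and (9) give

$$\mathbb E\|\boldsymbol\delta_k\|^2=\mathbb E\|(L\boldsymbol x)_k\|^2+\mu^2\mathrm{Tr}(R_{s,k})+O(\sqrt\mu\rho^2),\tag{15}$$

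$$2\,\mathbb E\langle\check{\boldsymbol x},\boldsymbol\delta\rangle_\pi=-D+O(\sqrt\mu\rho^2).\tag{16}$$

**Step 3: The disagreement.** The collection $\check{\boldsymbol x}^+$ is obtained by centering $\check{\boldsymbol x}+\zeta(\boldsymbol\delta+\boldsymbol e)$, and centering cannot increase $\|\cdot\|_\pi$. Hence

$$Y^+\le Y+2\zeta\,\mathbb E\langle\check{\boldsymbol x},\boldsymbol\delta\rangle_\pi+\zeta^2\sum_k\pi_k(1+\omega_k)\,\mathbb E\|\boldsymbol\delta_k\|^2.$$

By (15) and (9), the last sum is at most $(1+\omega_{\max})D+\mu^2T+O(\sqrt\mu\rho^2)$. Together with (16), this yields

$$Y^+\le Y+\zeta\big[-\theta D+\mu^2\zeta T+O(\sqrt\mu\rho^2)\big].\tag{17}$$

**Step 4: The centroid.** Averaging (11) gives $\bar{\boldsymbol x}^+=\bar{\boldsymbol x}+\zeta(\bar{\boldsymbol\delta}+\bar{\boldsymbol e})$, with $\bar{\boldsymbol\delta}=-\mu\bar{\boldsymbol s}-\mu\bar{\boldsymbol r}$. Projecting on $z_m$, squaring, and taking expectations,

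$$\phi_m^+=\phi_m-2\mu\zeta\,\mathbb E\big[(z_m^\top\bar{\boldsymbol x})(z_m^\top\bar{\boldsymbol r})\big]+\zeta^2\,\mathbb E(z_m^\top\bar{\boldsymbol\delta})^2+\zeta^2\,\mathbb E(z_m^\top\bar{\boldsymbol e})^2.$$

We have $\mathbb E[\bar{\boldsymbol r}\,|\,\boldsymbol x]=2\sum_k\pi_kR_{u,k}\widetilde{\boldsymbol w}_k=H\bar{\boldsymbol x}+O(\rho)$ and $\mathbb E[\bar{\boldsymbol s}\bar{\boldsymbol s}^\top]=R_s$. Therefore, by (14),

$$\mu\,\mathbb E\big[(z_m^\top\bar{\boldsymbol x})(z_m^\top\bar{\boldsymbol r})\big]=\mu\lambda_m(\phi_m+\mu\zeta\tau_m)+O(\sqrt\mu\rho^2),$$

$$\mathbb E(z_m^\top\bar{\boldsymbol\delta})^2=2\mu^2\lambda_m\tau_m+O(\sqrt\mu\rho^2).$$

Upon substitution the terms in $\tau_m$ cancel, leaving

$$\phi_m^+=(1-2\mu\zeta\lambda_m)\,\phi_m+\zeta^2\,\mathbb E(z_m^\top\bar{\boldsymbol e})^2+\zeta\,O(\sqrt\mu\rho^2).\tag{18}$$

Using (15) and (9) once more,

$$\sum_m\mathbb E(z_m^\top\bar{\boldsymbol e})^2=\sum_k\pi_k^2\,\mathbb E\|\boldsymbol e_k\|^2\le\beta D+2\nu\mu^2\Delta_\omega+O(\sqrt\mu\rho^2).$$

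Since $0\le1-2\mu\zeta\lambda_m\le1-2\mu\zeta\nu$, taking absolute values in (18) and summing over $m$ gives

$$\Phi^+\le\Phi+\zeta\big[-2\mu\nu\,\Phi+\zeta\beta D+2\nu\mu^2\zeta\Delta_\omega+O(\sqrt\mu\rho^2)\big].\tag{19}$$

**Step 5: The contraction.** The quantity $D$ enters (17) and (19) with opposite signs, so a weighted sum will absorb it. Choose a constant $K>0$ such that both remainders are at most $\epsilon\rho^2=\epsilon(D+\mu\Phi+\mu^2)$, where $\epsilon=K\sqrt\mu$. For $\mu$ so small that $\epsilon\le\theta/2$, let

$$\kappa=\frac{\zeta\beta+2\epsilon}{\theta-\epsilon}=\frac{\zeta\beta}{\theta}+O(\sqrt\mu),\qquad \eta=(1+\kappa)\epsilon=O(\sqrt\mu),\qquad V=\Phi+\kappa Y.$$

Add $\kappa$ times (17) to (19). The coefficient of $D$ inside the brackets is $\zeta\beta+\epsilon-\kappa(\theta-\epsilon)=-\epsilon$, so

$$V^+\le V-\zeta\big[\mu(2\nu-\eta)\Phi+\epsilon D\big]+\mu^2\zeta B,\qquad B\triangleq\zeta(2\nu\Delta_\omega+\kappa T)+\eta.$$

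Since $\kappa$ is bounded, we can choose $\mu_0$, independently of $\zeta$, so that $\eta\le\nu$ and $2\mu\nu\kappa\le\gamma K\sqrt\mu$ for all $\mu\le\mu_0$. Then (10) gives $\epsilon D\ge2\mu\nu\kappa Y$, whence

$$V^+\le\big[1-\mu\zeta(2\nu-\eta)\big]\,V+\mu^2\zeta B.\tag{20}$$

The factor in brackets lies in $[0,1)$. Thus $\Phi$ and $Y$ remain bounded, which proves mean-square stability, and

$$\limsup_{i\to\infty}\Phi\le\frac{\mu B}{2\nu-\eta}=\mu\zeta\Big(\Delta_\omega+\frac{\zeta c}{\nu}\Big)+O(\mu^{3/2}).\tag{21}$$

It remains to pass from the centroid to the agents. By (21), $\Phi=O(\mu)$ for large $i$, and then (17) and (10) give

$$Y^+\le(1-\zeta\gamma\theta/2)\,Y+\zeta\,O(\mu^2).$$

Hence, for large $i$, we have $Y=O(\mu^2)$ and, by (10), $\rho^2=O(\mu^2)$. Finally, (14) implies

$$\mathbb E\|\widetilde{\boldsymbol w}_k\|^2=\mathbb E\|\bar{\boldsymbol x}\|^2+O(\rho^2/\sqrt\mu)=\mathbb E\|\bar{\boldsymbol x}\|^2+O(\mu^{3/2}).\tag{22}$$

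Combining (22), (13), and (21) proves (8). ∎

**Remark.** The two-sided bound of [2] follows from the same computation. Dropping the nonnegative compression term in (18) gives $\liminf_i\phi_m\ge-O(\mu^{3/2})$. By (13) and (22), the limit inferior of each agent's error is then at least $\mu\zeta\Delta_s-O(\mu^{3/2})$. Agent-dependent step-sizes $\alpha_k\mu$ are covered by scaling the data of agent $k$ by $\sqrt{\alpha_k}$.

## 4. ILLUSTRATIVE EXAMPLE

We test (8) on a network whose first-order error can be computed. Place $N\ge2$ agents on a directed ring, with $a_{k-1,k}=p\in(0,1)$ and $a_{kk}=1-p$. Then $\pi_k=1/N$ and $\|Lx\|_\pi^2=p\,\mathcal D(x)$. Let $M=1$, with regressors equal to $\pm1$, unit noise variance, and arbitrary models $w_k^o$, so that $H=\nu=2$ and $R_{s,k}=4$. Each encoder outputs $(1+\omega)x$ with probability $1/(1+\omega)$ and zero otherwise, which gives equality in (5).

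For fixed $\zeta=\zeta_0<1/(1+\omega)$, the bound (8) reads

$$\frac{\mu\zeta}{N}\Big[1+\frac{\omega}{1-\zeta(1+\omega)}\Big]+O(\mu^{3/2}).\tag{23}$$

To evaluate the actual error, let $P=\mathbb E\|\boldsymbol\delta\|_\pi^2$, and retain the term $-\zeta^2\mathbb E\|\bar{\boldsymbol\delta}+\bar{\boldsymbol e}\|^2$ that was discarded by centering in Step 3. For large $i$, up to errors $O(\mu^{5/2})$, relations (15), (16), and (18) give

$$\begin{aligned}
P&=pD+4\mu^2,\\
Y^+-Y&=-\zeta D+\zeta^2\big[(1+\omega)P-(4\mu^2+\omega P)/N\big],\\
\phi_1^+-\phi_1&=-4\mu\zeta\,\phi_1+\zeta^2\omega P/N.
\end{aligned}$$

Since $Y$ and $\phi_1$ are bounded, their increments average to zero over time. Solving the averaged equations and using (13) and (22), every limit point of the time-averaged mean-square-error of an agent equals

$$\frac{\mu\zeta}{N}\Big[1+\omega\,\frac{1-p\zeta/N}{1-p\zeta(1+\omega-\omega/N)}\Big]+O(\mu^{3/2}).\tag{24}$$

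As $p\to1$ and $N\to\infty$, the bracket in (24) tends to the one in (23). Therefore, $c$ cannot be multiplied by any universal factor smaller than one. For $N=10$, $p=0.9$, $\omega=2$, and $\zeta=0.1$, the brackets in (23) and (24) are about $3.86$ and $3.65$, a gap of roughly $0.24$ dB.

The leading term in (24) does not depend on the models $w_k^o$, in agreement with the absence of the biases from (8). This has a consequence for design. The bit allocation rule of [1] weighs agent $k$ by $\mathrm{Tr}(R_{s,k})+2\|b_k\|^2$, whereas the same derivation applied to (8) uses $\mathrm{Tr}(R_{s,k})$ alone.

## 5. CONCLUSION

We derived the steady-state bound for ACTC regression, together with mean-square stability, from one scalar contraction. The proof removes the bias term and provides an explicit network constant, which is asymptotically attained on directed rings. Possible extensions include non-quadratic risks, biased compression operators, and time-varying graphs.
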